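# Minimax transfer learning for tensor Gaussian graphical models with a small target sample and unknown informative domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tensor Gaussian graphical models (GGMs) attach a conditional independence graph to each mode of an array. They must often be fitted from few observations, while related studies of uncertain relevance hold many more. The transfer guarantee of Ren, Zhen and Wang (2022) assumes boundedly many auxiliary domains, irrepresentability, and a target sample large enough for consistent estimation on its own. We remove these assumptions and determine the minimax rate in the column-wise, Frobenius and entrywise norms, over a range in which the number of domains may grow. If $a$ of $K$ auxiliary domains are informative, not knowing which ones adds $\log\lfloor K/a\rfloor/\nu$ to the squared column-wise error, where $\nu$ is the effective target sample size. This term vanishes exactly when the informative domains form a strict majority. It is absent from the earlier theorem, which cannot hold without it. We also find the order of the edge strength that is necessary and sufficient for graph recovery.

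## 1 Introduction

Many measurements are naturally arranged as arrays. A functional brain scan is indexed by region and time, and an expression study may be indexed by gene, tissue and stage. The scientific question usually concerns one mode, such as the network among brain regions. Tensor GGMs (He et al., 2014; Lyu et al., 2020) address it by factoring the covariance over the modes and reading one graph from each precision matrix. Since one site may record only a handful of arrays, it is attractive to borrow data from other sites.

Statistical theory for such borrowing was developed for sparse regression by Li et al. (2022). For vector GGMs, Li et al. (2023) introduced the divergence matrix and the Trans-CLIME estimator, and obtained minimax rates when the informative domains are known. With dimension $d$, column sparsity $s$ and $n$ target observations, their estimator is analyzed under $s^2\log d\lesssim n$, and their minimax theorem assumes $s\log d\lesssim n$. Zhao et al. (2024) study precision matrices that differ in few entries, with theory for the case where all auxiliary domains are informative. Yang et al. (2026) allow unknown, entry-specific informative sets. They assume irrepresentability, $s^2\log d\lesssim n$, and a gap between the informative and the other domains.

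The closest work is Ren et al. (2022), whose arXiv version we refer to throughout. For a mode of dimension $d$, let $\nu$ and $\nu_{\mathcal A}$ be the numbers of fibers observed along that mode in the target and informative domains. Let $h$ bound the $\ell_1$ size of the divergence. Their Theorem 4 states the squared error rate
$$\frac{s\log d}{\nu_{\mathcal A}}+\Big(h^2\wedge h\sqrt{\frac{\log d}{\nu}}\Big)\tag{1}$$
for an unknown informative set. It assumes $s^2\log d\ll\nu$, $K=O(1)$, comparable mode dimensions and auxiliary sample sizes, irrepresentability, bounded matrix $\ell_1$ norms, and sparsity and similarity in every mode. For unstructured parameters, Chakraborty and Maity (2026) have since shown that unknown source biases can cost an additive term of order $1/n$. Their bounds are tight for a fixed number of sources.

In this paper, we construct an estimator in two parts. The first alternates between a sparse fit to pooled auxiliary data and a rounded estimate of the divergence. Rounding limits how much the fit can depend on the target sample, so a very small target sample can be reused at every iteration. In the second part, the auxiliary domains reduce the candidate fits to a short ranked list, from which the target sample chooses.

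The results improve on earlier ones in four respects.

First, when the informative set is known, we attain (1) with no relation between $s$ and the target sample size. We need neither irrepresentability nor bounded $\ell_1$ norms, and the other modes need not be sparse or similar. To our knowledge, this is new even for vector data.

Second, when the informative set is unknown, we show that the minimax rate is obtained by adding $\log\lfloor K/a\rfloor/\nu$ to (1) and capping at the target-only rate. For the normalized Frobenius loss, the added term is smaller by a factor $d$. Section 4.3 gives the range of $K$ and $a$.

Third, the added term is needed even under all the assumptions of Ren et al., so their Theorem 4 requires a correction.

Fourth, the bias in their entrywise bound is reduced to the optimal order, which gives a sharp signal condition for graph recovery.

Section 2 fixes notation and the model, and Section 3 describes the method. Section 4 states the upper and lower bounds, and Section 5 lists what remains open. All proofs are in the Supporting Information.

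## 2 Preliminaries

### 2.1 Notations

For a matrix $A$, write $A_{(j)}$ for its $j$th column and $\|A\|_{r,\infty}=\max_j\|A_{(j)}\|_r$. Its entrywise maximum, spectral and Frobenius norms are $\|A\|_{\max}$, $\|A\|_{\rm op}$ and $\|A\|_F$. The standard basis vectors are $e_j$, and $[K]=\{1,\dots,K\}$. We use $\wedge$ and $\vee$ for minimum and maximum.

The constants $c$, $C$ and those hidden in $\lesssim$ and $\asymp$ depend only on the fixed quantities $\kappa,J,C_0,\beta$ introduced below. Ties are broken by a fixed measurable rule.

### 2.2 Tensor GGMs

A tensor $\mathcal X\in\mathbb R^{p_1\times\cdots\times p_M}$ is tensor normal if $\mathrm{vec}(\mathcal X)\sim N(0,\Sigma_M\otimes\cdots\otimes\Sigma_1)$. We treat one mode $m$ at a time, and put $p=\prod_{m'}p_{m'}$, $d=p_m\ge2$ and $q=p/d$.

The mode-$m$ matricization $X\in\mathbb R^{d\times q}$ has the law of $\Sigma^{1/2}U\Psi^{1/2}$. Here $U$ has independent standard normal entries, $\Sigma$ is proportional to $\Sigma_m$, and $\Psi$ is proportional to the Kronecker product of the other factors. We fix the scale by $\mathrm{tr}\,\Psi=q$, so that $\Sigma=\mathbb E XX^\top/q$. The mode-$m$ graph is the support of $\Omega=\Sigma^{-1}$. Vector GGMs are the case $q=1$.

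## 3 Proposed method

There are $K+1$ independent domains, and domain $0$ is the target. Domain $k$ supplies matricized observations $X^{(k)}_1,\dots,X^{(k)}_{n_k}$.

In the target and in an informative set $\mathcal A\subseteq[K]$, the observations are i.i.d. tensor normal with parameters $(\Sigma^{(k)},\Psi^{(k)})$. The samples in the remaining domains may have any law. The set $\mathcal A$ may depend on the mode.

Write $n=n_0$, $\Sigma=\Sigma^{(0)}$, $\Omega=\Sigma^{-1}$, $\nu_k=n_kq$ and $\nu=\nu_0$. As in Zhou (2014), we use the unwhitened Gram matrices
$$\widehat\Sigma^{(k)}=\frac1{\nu_k}\sum_{i=1}^{n_k} X_i^{(k)}X_i^{(k)\top}.$$

### 3.1 Divergence matrix

Following Li et al. (2023) and Ren et al. (2022), let $\Delta^{(k)}=\Omega\Sigma^{(k)}-I$. A *group* is either a nonempty set $B\subseteq[K]$ or the set $B=\{0\}$. Put $\nu_B=\sum_{k\in B}\nu_k$.

Let $\Sigma^B$, $\widehat\Sigma^B$ and $H^B$ be the averages over $k\in B$ of $\Sigma^{(k)}$, $\widehat\Sigma^{(k)}$ and $\Delta^{(k)\top}$, with weights $\nu_k/\nu_B$. Put $D^B=\Sigma^B-\Sigma$ and $\widehat D^B=\widehat\Sigma^B-\widehat\Sigma^{(0)}$. For $B\subseteq\mathcal A$,
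$$\Sigma^B\Omega=I+H^B,\qquad H^B=D^B\Omega.\tag{2}$$
We solve these two equations alternately. In the second, an error in $\Omega$ is multiplied by the small matrix $D^B$, which makes the iteration contract.

### 3.2 Iterative transfer estimation

Fix a level $\varepsilon\in(0,1/10]$, a bound $\kappa\ge2$ and a tuning constant $C_0\ge1$. Set
$$\ell=\log(dK/\varepsilon),\qquad \lambda_B=C_0\sqrt{\ell/\nu_B},\qquad\lambda_0=C_0\sqrt{\ell/\nu}.$$
If $\lambda_0\le1$, let $Q(z)=\lambda_0\,\mathrm{sign}(z)\lfloor|z|/\lambda_0\rfloor$, applied entrywise. If $\lambda_0>1$, let $Q\equiv0$.

For a group $B$, a column $j$ and $\eta\in\mathbb R^d$, define
$$\theta_j(\eta)\in\arg\min_{\|\theta\|_2\le\kappa}\Big\{\tfrac12\theta^\top\widehat\Sigma^B\theta-\theta^\top(e_j+\eta)+\lambda_B\|\theta\|_1\Big\}.\tag{3}$$
This is the column-wise program of Liu and Luo (2015) with an offset, as in Ren et al. (2022). Starting from $\eta_0=0$, iterate
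$$\eta_{t+1}=Q\big(\widehat D^B\theta_j(\eta_t)\big).$$
The $j$th column of the estimate $\widehat\Theta^B$ is $\theta_j(\eta_T)$, where $T=\lceil\log_2\nu_B\rceil$.

For entrywise estimation we use a variant of CLIME (Cai et al., 2011):
$$\check\Theta^B\in\arg\min\big\{\|\widehat\Sigma^B\Theta-I\|_{\max}:\ \Theta=\Theta^\top,\ \|\Theta\|_{1,\infty}\le\kappa\big\}.$$

### 3.3 Selection of auxiliary domains

Choose one of the three norms below and denote it by $\|\cdot\|$. The choice determines a weight $w$ and a candidate for each group.

| Loss | Norm | $w$ | Candidate of group $B$ |
|---|---|---|---|
| column-wise | $\Vert\cdot\Vert_{2,\infty}$ | $1$ | $\widehat\Theta^B$ |
| Frobenius | $d^{-1/2}\Vert\cdot\Vert_F$ | $d$ | Frobenius projection of $\widehat\Theta^B$ onto the symmetric matrices with spectrum in $[1/\kappa,\kappa]$ |
| entrywise | $\Vert\cdot\Vert_{\max}$ | $1$ | $\check\Theta^B$ |

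Fix an integer $J\ge1$. Split the target sample into three folds and each auxiliary sample into $J+2$ folds, as evenly as possible. Gram matrices on a fold are normalized by the size of that fold. The pooling weights and tuning parameters are unchanged.

*Comparing two candidates.* Given $\Theta$ and $\Theta'$, put $W=\Theta'-\Theta$ and $\bar\Theta=(\Theta+\Theta')/2$. A group $B$ computes $\widehat D^B$ on fold 2 and $G=\widehat\Sigma^B$ on a later fold. With $R=G\bar\Theta-I-Q(\widehat D^B\bar\Theta)$, its statistic for the three losses is, respectively,
$$Z(\Theta,\Theta')=W_{(j)}^\top R_{(j)},\qquad d^{-1}\mathrm{tr}(W^\top R),\qquad W_{ij}\Big[\tfrac12(\Theta G\Theta'+\Theta'G\Theta)-\bar\Theta\Big]_{ij}.$$
In the first case, $j$ is the first column attaining $\|W\|$. In the third, $(i,j)$ is the first entry attaining $\|W\|$. In all cases $Z(\Theta',\Theta)=-Z(\Theta,\Theta')$, and a positive value favors $\Theta$.

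*Selecting from an ordered list.* We use a weighted tournament in the manner of Birgé (2006). Let $\varepsilon_B=\varepsilon$ for the target and $\varepsilon_B=\varepsilon/K$ otherwise. For a list $\Theta_1,\Theta_2,\dots$, put
$$\tau_1=0,\qquad\tau_i=C_0\sqrt{\frac{\log(i/\varepsilon_B)}{w\nu_B}}\quad(i\ge2).$$
For $i<i'$, entry $i'$ defeats entry $i$ if $\|\Theta_{i'}-\Theta_i\|>\tau_{i'}$ and $Z(\Theta_i,\Theta_{i'})<0$. Otherwise $i$ defeats $i'$. Let $\pi_i$ be the largest distance from $\Theta_i$ to an entry that defeats it, or $0$ if there is none. The group selects an entry minimizing $\pi_i$.

The estimator is now built in four steps.

*Step 1.* Compute the candidate $\Theta_B^{[0]}$ of every group on fold 1.

*Step 2.* For $t=1,\dots,J$, list the matrices $\Theta^{[t-1]}_{B'}$, $\emptyset\ne B'\subseteq[K]$, in order of increasing $|B'|$. Each auxiliary group $B$ selects $\Theta_B^{[t]}$ from this list, with $G$ computed on fold $t+2$. Call $Y_k=\Theta^{[J]}_{\{k\}}$ the nominee of domain $k$.

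*Step 3.* For $g\in[K]$, let $N_g(k)$ index the $g$ nominees nearest to $Y_k$, counting $Y_k$ itself. Let $r_g(k)$ be the largest of these $g$ distances. Scan $k$ in order of increasing $r_g(k)$, and retain $Y_k$ if $N_g(k)$ is disjoint from the index sets of all nominees retained so far. This gives a list $\mathcal L_g$ of length at most $K/g$.

*Step 4.* Concatenate the lists $\mathcal L_{g_i}$ for $g_i=\lfloor K/2^i\rfloor+1$, $i=1,2,\dots$, ending with the first $g_i$ equal to $1$. The first list has exactly one entry. Insert the target-only candidate $\Theta^{[0]}_{\{0\}}$ in position 2. The target selects $\widehat\Omega$ from the resulting list, with $G$ computed on fold 3.

Shortening a list with untrusted data before consulting trusted data is the semi-verified strategy of Charikar et al. (2017). The first entry of the final list is the metric median used by Hsu and Sabato (2016).

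### 3.4 Computing cost

Each $\widehat\Theta^B$ requires $d(T+1)$ convex programs, and each $\check\Theta^B$ requires one linear program. Selection requires $O(J8^K)$ comparisons. The number of these operations is polynomial in the size of the data when $\mathcal A$ is known or $K=O(\log p)$. Steps 1–4 do not use $\mathcal A$, its size, the sparsity or the divergence level.

## 4 Statistical properties

Throughout, $C_0$ is sufficiently large in terms of $\kappa$ and $J$. We use the following conditions.

**Condition 1.** For $k\in\{0\}\cup\mathcal A$, the spectrum of $\Sigma^{(k)}$ lies in $[1/\kappa,\kappa]$, and $\|\Psi^{(k)}\|_{\rm op}\le\kappa$.

**Condition 2.** Each column of $\Omega$ has at most $s$ nonzero entries. For $k\in\mathcal A$, $\|\Delta^{(k)\top}\|_{1,\infty}\le h$ and $\|\Delta^{(k)}\|_{\rm op}\le c_0:=1/(64\kappa^2)$.

**Condition 3.** $\|\Omega\|_{1,\infty}\vee\|\Sigma\|_{1,\infty}\le\kappa$, and $\|\Delta^{(k)}\|_{\max}\le\gamma$ for $k\in\mathcal A$.

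The column-wise and Frobenius results use Conditions 1 and 2. The entrywise results use Conditions 1 and 3. To state them together, put $\delta_h=h^2\wedge h\sqrt{\ell/\nu}$ and
$$(\sigma,b^2)=\begin{cases}(s,\delta_h)&\text{for the column-wise and Frobenius losses},\\(1,\gamma^2)&\text{for the entrywise loss.}\end{cases}$$

**Remark 1.** For fixed $M$, these conditions follow asymptotically from those of Theorem 4 in Ren et al. (2022). In their notation, our $\Sigma^{(k)}$ is $\varrho_k\Sigma_m^{(k)}$ with $\varrho_k=\prod_{m'\ne m}\mathrm{tr}(\Sigma^{(k)}_{m'})/p_{m'}$. Our divergence is therefore $(\varrho_k/\varrho_0)(I+\Delta_m^{(k)})-I$.

Since $\Sigma_{m'}^{(k)}-\Sigma_{m'}=\Sigma_{m'}\Delta^{(k)}_{m'}$, their bounds on $\|\Sigma_{m'}\|_{1,\infty}$ give $|\varrho_k/\varrho_0-1|\lesssim\max_{m'}\|\Delta_{m'}^{(k)}\|_{\max}$. Their $h$ bounds both row and column sums and tends to zero. Hence Condition 2 holds with a constant multiple of their $h$. Their additional entrywise assumption gives Condition 3 with $\gamma\asymp h/\bar s$, where $\bar s$ is the largest sparsity over the modes.

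### 4.1 The informative auxiliary domains are known

We begin with the estimators of Section 3.2, computed without sample splitting.

**Theorem 1.** *Suppose Condition 1 holds and $\nu\le\kappa\nu_{\mathcal A}$. Each of the following holds with probability at least $1-C\varepsilon$.*

*(i) Under Condition 2, for all $j\in[d]$,*
$$\|\widehat\Theta^{\mathcal A}_{(j)}-\Omega_{(j)}\|_2^2\lesssim\frac{s\ell}{\nu_{\mathcal A}}+\sum_{i=1}^d\Big\{(H^{\mathcal A}_{ij})^2\wedge\frac\ell\nu\Big\}\le\frac{s\ell}{\nu_{\mathcal A}}+\delta_h.$$

*(ii) Under Condition 3, $\|\check\Theta^{\mathcal A}-\Omega\|^2_{\max}\lesssim\ell/\nu_{\mathcal A}+\gamma^2$.*

*In this theorem one may take $\ell=\log(d/\varepsilon)$.*

**Remark 2.** Theorem 1 places no lower bound on $\nu$. For example, take $s\asymp\sqrt d$, $\nu\asymp\log^3d$, $\nu_{\mathcal A}\asymp d$, $h\asymp1$ and $\varepsilon=1/d$. The target sample alone is far too small, and the bias from pooling need not vanish. Part (i) still gives squared error $O(1/\log d)$.

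In part (ii), with $\gamma\asymp h/s$, the squared bias is $h^2/s^2$, against $\delta_h/s$ in Ren et al. (2022). The gain is the factor $s\wedge(s\sqrt{\ell/\nu}/h)$. It diverges when $s\to\infty$ and $h\ll s\sqrt{\ell/\nu}$, which is their regime for useful transfer.

### 4.2 At least one informative auxiliary domain

Our main theorem treats an unknown $\mathcal A$. Let $a=|\mathcal A|\ge1$ and $\nu_{\min}=\min_{k\in\mathcal A}\nu_k$.

**Theorem 2.** *Fix one of the three losses and assume its conditions. Suppose that $n\ge3$, that $n_k\ge J+2$ for $k\in[K]$, that $n\le\kappa n_k$ for $k\in\mathcal A$, and that $C_0^2K\le\nu$. With probability at least $1-C\varepsilon$,*
$$\|\widehat\Omega-\Omega\|^2\lesssim\Big\{\frac{\sigma\ell}{\nu_{\mathcal A}}+b^2+\mathbf 1\{a\le K/2\}\frac{\log\{K/(a\varepsilon)\}}{w\nu}+\frac{a^{1/J}\log(K/\varepsilon)}{w\nu_{\min}}\Big\}\wedge\frac{\sigma\ell}{\nu}.\tag{4}$$
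*The bound $\sigma\ell/\nu$ holds even if no auxiliary domain is informative.*

Since $\widehat\Omega$ does not depend on $\mathcal A$, the theorem may be applied to whichever admissible set gives the smallest bound. No gap between informative and non-informative domains is required.

If $K=O(1)$ and the auxiliary sample sizes are comparable, the fourth term is absorbed by the first. The rate (1) then holds whenever the informative domains form a strict majority. For $K=1$, the protection against negative transfer carries no additive cost, whereas the aggregation step of Trans-CLIME adds $1/n$.

Thresholding the entrywise estimator gives the following consequence.

**Corollary 1.** *Under the assumptions of Theorem 2 for the entrywise loss, let $\tau>0$ be such that $\tau^2$ is at least the bound in (4), including its constant. If every nonzero entry of $\Omega$ exceeds $2\tau$ in magnitude, then $\{(i,j):|\widehat\Omega_{ij}|>\tau\}$ is the support of $\Omega$ with probability at least $1-C\varepsilon$.*

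Like the tuning parameters of Ren et al. (2022), this threshold depends on the unknown rate.

### 4.3 Minimax lower bounds

For each loss, let $\mathcal P$ be the class of data distributions that satisfy its conditions for some $\mathcal A$ of size $a$. In this subsection, $\delta_h$ is evaluated with $\log d$ in place of $\ell$.

**Theorem 3.** *Let $n_1=\dots=n_K\ge n$, $a\le K\le d\wedge\nu$ and $2\le s\le d^\beta$, where $\beta<1$ is fixed and $d$ is sufficiently large. Put*
$$\mathcal R=\Big\{\frac{\sigma\log d}{a\nu_1}+b^2+\frac{\log\lfloor K/a\rfloor}{w\nu}\Big\}\wedge\frac{\sigma\log d}{\nu}\wedge1.$$
*For each of the three losses,*
$$\inf_{\widetilde\Omega}\sup_{\mathcal P}\mathbb P\big(\|\widetilde\Omega-\Omega\|^2\ge c\mathcal R\big)\ge1/7,$$
*even if all domains are required to be tensor normal. For the entrywise loss, every estimator of the graph fails with probability at least $1/7$ on some member of $\mathcal P$ whose edges have magnitude at least $c\sqrt{\mathcal R}$.*

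*If $a\le3K/4$, the lower bound over the full class $\mathcal P$ also holds with $\mathcal R+1/(w\nu_1)$ in place of $\mathcal R$.*

Our estimators have error at most $2\kappa$. Taking $\varepsilon$ to be a small constant in Theorem 2 therefore gives the exact rate.

**Corollary 2.** *Under the sample size and dimension assumptions of Theorems 2 and 3, suppose that*
$$a^{1+1/J}\log(2K)\lesssim w\sigma\log d.\tag{5}$$
*Then $\mathcal R$ is the minimax rate for the $0.9$-quantile of the squared error, and $\widehat\Omega$ attains it.*

Condition (5) holds for all three losses when $a$ is bounded, including the case of one informative domain among as many as $d$. It holds for the column-wise loss when $a\le s^{J/(J+1)}$, and for the Frobenius loss when $a\le(sd)^{J/(J+1)}$. Here $J$ is any fixed integer. Outside (5), for $a\le3K/4$, the upper and lower bounds differ only by the factor $a^{1/J}\log(2K)$ in the fourth term of (4).

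**Remark 3.** Theorem 4 of Ren et al. (2022) cannot hold as stated. Take $K=2$, equal mode dimensions, $\nu\to\infty$ and $n_1=n_2\gg n\log d$. Give the other modes identity covariance. Let the auxiliary precision matrices be $I+tE_1$ and $I+tE_2$, where $E_1,E_2$ are the adjacency matrices of two different single edges and $t^2=c/\nu$. Let the target equal one of them.

Then $\bar s=2$, and $h>0$ may be taken below $\nu_1^{-1/2}$. The irrepresentability conditions hold because all the matrices tend to $I$ in $\|\cdot\|_{1,\infty}$. The two possible targets have the same Frobenius norm, so normalization rescales them equally. Their theorem would give squared column-wise error $O_p(\log d/\nu_1)=o_p(1/\nu)$ for both targets. Construction (c) in Section S.4 shows that no estimator achieves this.

## 5 Discussion

In the proposed method, the target sample has two tasks: estimating the divergence, and deciding among conflicting groups of auxiliary domains. Neither task becomes harder as the target graph gains edges. The second disappears when the informative domains form a majority.

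Several questions remain. We have not closed the gap in the fourth term of (4) when (5) fails. The selection procedure takes time exponential in $K$. The contraction argument needs the divergence to have small spectral norm, although its $\ell_1$ norm may diverge. Finally, the results are theoretical, and we have not studied the choice of $C_0$ or the performance of the method numerically.

## Supporting Information

We condition throughout on the data from auxiliary domains outside $\mathcal A$. The constants $c_1,c_2,C_1,C_2,C_3$ depend only on $\kappa$ and $J$, and $C_0$ is chosen after them. Write $\|u\|_{(\lambda)}=\|u\|_2+\lambda\|u\|_1$.

### S.1 Concentration

Call $G$ a *Gram matrix of size $\mu$* if $G=\sum_r\alpha_rx_rx_r^\top$, where:

- the $x_r$ are independent centered Gaussian vectors whose covariances have spectral norm at most $\kappa$;
- the deterministic weights satisfy $\sum_r\alpha_r=1$ and $0\le\alpha_r\le2(J+2)\kappa^2/\mu$.

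Let $B\subseteq\mathcal A$ or $B=\{0\}$. Every fold of domain $k$ has at least $n_k/\{2(J+2)\}$ observations. Diagonalizing each $\Psi^{(k)}$ shows that $\widehat\Sigma^B$, on the whole sample or on one fold, is a Gram matrix of size $\nu_B$ with mean $\Sigma^B$. It is also one of size $\nu$ if $\nu\le\kappa\nu_B$.

Let $S=\mathbb EG$. For a fixed matrix $A$, $\mathrm{tr}(GA)$ is a quadratic form in independent standard normal variables. Its coefficient matrix has squared Frobenius norm $\lesssim\|A\|_F^2/\mu$ and spectral norm $\lesssim\|A\|_{\rm op}/\mu$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) gives
$$\mathbb P\big(|\mathrm{tr}\{(G-S)A\}|\ge x\big)\le2\exp\Big\{-c_1\mu\Big(\frac{x^2}{\|A\|_F^2}\wedge\frac{x}{\|A\|_{\rm op}}\Big)\Big\}.\tag{S1}$$

**Lemma 1.** *Let $G$ be a Gram matrix of size $\mu$, and suppose $\lambda=C_0\sqrt{\ell/\mu}\le1$. Let $\mathcal V$ be a fixed set of at most $\exp(3\mu/C_0^2)$ vectors. With probability at least $1-e^{-\ell}$:*

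*(a) $\|G-S\|_{\max}\vee\|(G-S)\Omega\|_{\max}\le(C_2/C_0)\lambda$;*

*(b) $|u^\top(G-S)v|\le(C_2/C_0)\|u\|_{(\lambda)}\|v\|_{(\lambda)}$ for all $u,v$;*

*(c) $|u^\top(G-S)v|\le(C_2/C_0)\|u\|_{(\lambda)}\|v\|_2$ for all $u$ and all $v\in\mathcal V$.*

*Proof.* We use the standard sparse-net argument (see Loh and Wainwright, 2012). By (S1), for fixed unit vectors $u,v$ and $t\le\mu$,
$$|u^\top(G-S)v|\le C_1\sqrt{t/\mu}$$
except with probability $2e^{-6t}$. Taking $t=\ell$ gives (a), except with probability $4d^2e^{-6\ell}$.

Now take $t=\mu/C_0^2=\ell/\lambda^2$ and $r=\lfloor\lambda^{-2}\rfloor$. On each support of size $r\wedge d$, choose a $1/2$-net of the unit sphere. These nets have at most $(5d)^r\le e^t$ points in total. Apply the last display to each net point $u$ and each $v$ that is a net point or a normalized nonzero member of $\mathcal V$. The failure probability is at most $4e^{-2t}$.

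Passing from the nets to the spheres gives
$$|u^\top(G-S)v|\le(4C_1/C_0)\|u\|_2\|v\|_2$$
whenever $u$ is $r$-sparse and $v$ is $r$-sparse or belongs to $\mathcal V$.

Any $u$ splits, in order of decreasing magnitude, into $r$-sparse blocks $u_i$ with
$$\sum_i\|u_i\|_2\le\|u\|_2+r^{-1/2}\|u\|_1\le\sqrt2\|u\|_{(\lambda)}.$$
This yields (b) and (c). Since $t\ge\ell$ and $e^\ell\ge10d$, the total failure probability is at most $e^{-\ell}$. ∎

### S.2 Proof of Theorem 1

Fix a column $j$ and a group $B\subseteq\mathcal A$ or $B=\{0\}$. Put
$$\omega=\Omega_{(j)},\qquad\delta=H^B_{(j)},\qquad\zeta^2=\sum_i(\delta_i^2\wedge\lambda_0^2).$$
Under Conditions 1 and 2,
$$\|\omega\|_2\le\kappa,\qquad\zeta\le\|\delta\|_2\le c_0,\qquad\zeta^2\le C_0\delta_h,\qquad\|D^B\|_{\rm op}\le\kappa c_0=\frac1{64\kappa}.$$

**Lemma 2.** *Suppose $s\lambda_B^2\le1$ and $\widehat\Sigma^B$ satisfies Lemma 1(a) and (b) with $\lambda=\lambda_B$. For every $\eta$ with $\|\eta\|_2\le1$, the vector $v=\theta_j(\eta)-\omega$ satisfies*
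$$\|v\|_{(\lambda_B)}\le9\|v\|_2,\qquad\|v\|_2\le4\kappa\big(\|\eta-\delta\|_2+2\lambda_B\sqrt s\big).$$

*Proof.* Write $G=\widehat\Sigma^B$ and $\lambda=\lambda_B$. By (2),
$$G\omega-e_j-\eta=(G-\Sigma^B)\omega+\delta-\eta.$$
The first term on the right has sup norm at most $\lambda/2$. By sparsity, $\|\omega+v\|_1-\|\omega\|_1\ge\|v\|_1-2\sqrt s\|v\|_2$. Comparing the objective in (3) with its value at the feasible point $\omega$ gives
$$\tfrac12v^\top Gv+\tfrac\lambda2\|v\|_1\le\big(\|\eta-\delta\|_2+2\lambda\sqrt s\big)\|v\|_2\le4\|v\|_2.$$
As $G\succeq0$, the first claim follows. Lemma 1(b) then gives
$$v^\top Gv\ge(\kappa^{-1}-81C_2/C_0)\|v\|_2^2\ge\|v\|_2^2/(2\kappa),$$
which proves the second. ∎

**Lemma 3.** *Let $\lambda_0\le1$, $\|\theta\|_2\le\kappa$, $v=\theta-\omega$ and $F=\widehat D^B-D^B$. Suppose that*
$$\|F\omega\|_\infty\le\frac{\lambda_0}{64\kappa},\qquad|u^\top Fv|\le\frac{\|u\|_{(\lambda_0)}\|v\|_2}{64\kappa}\quad\text{for all }u.\tag{S2}$$
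*Then*
$$\|Q(\widehat D^B\theta)-\delta\|_2\le3\zeta+\|v\|_2/(8\kappa).\tag{S3}$$
*If $\lambda_0>1$, then (S3) holds without (S2).*

*Proof.* If $\lambda_0>1$, then $Q\equiv0$ and $\|\delta\|_2=\zeta$. Assume therefore that $\lambda_0\le1$.

The dual unit ball of $\|\cdot\|_{(\lambda_0)}$ is the sum of the Euclidean unit ball and $[-\lambda_0,\lambda_0]^d$. Hence $Fv=x'+y'$ with
$$\|x'\|_\infty\le\frac{\lambda_0\|v\|_2}{64\kappa},\qquad\|y'\|_2\le\frac{\|v\|_2}{64\kappa}.$$
By (2), $\widehat D^B\theta=\delta+x+y$, where $x=F\omega+x'$ and $y=D^Bv+y'$. Since $\|v\|_2\le2\kappa$, we have $\|x\|_\infty\le\lambda_0/2$. Also $\|y\|_2\le\|v\|_2/(32\kappa)$.

If $|\delta_i|+|y_i|<\lambda_0/2$, coordinate $i$ is rounded to zero, and its error is $|\delta_i|\wedge\lambda_0$. Otherwise $(|\delta_i|\wedge\lambda_0)+|y_i|\ge\lambda_0/2$, and its error is at most
$$\tfrac32\lambda_0+|y_i|\le3(|\delta_i|\wedge\lambda_0)+4|y_i|.$$
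Taking Euclidean norms proves (S3). ∎

*Proof of Theorem 1(i).* Take $B=\mathcal A$. If $s\lambda_B^2>1$, the claim follows from $\|\theta-\omega\|_2\le2\kappa$. Otherwise, work on the event of Lemma 1 for $\widehat\Sigma^B$, so that Lemma 2 applies. If $\lambda_0>1$, then $\eta_T=0$ and $\|\delta\|_2=\zeta$, and Lemma 2 finishes the proof.

Suppose $\lambda_0\le1$, and let
$$\mathcal G=\{\eta\in\lambda_0\mathbb Z^d:\|\eta\|_2\le1\}.$$
An integer vector $z$ has $\|z\|_1\le\|z\|_2^2$. Thus each $\eta/\lambda_0$ with $\eta\in\mathcal G$ is a sum of $\lfloor\lambda_0^{-2}\rfloor$ elements of $\{0,\pm e_1,\dots,\pm e_d\}$. The set
$$\mathcal V=\{\theta_j(\eta)-\Omega_{(j)}:j\in[d],\ \eta\in\mathcal G\}$$
therefore has at most $d(2d+1)^{1/\lambda_0^2}\le\exp(2\nu/C_0^2)$ elements. It depends only on the auxiliary data. Conditionally on those data, we may apply Lemma 1 to $\widehat\Sigma^{(0)}$ with this $\mathcal V$.

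On the resulting event, (S2) holds for every column and every $\theta=\theta_j(\eta)$ with $\eta\in\mathcal G$. For the target part of $F$, this follows from Lemma 1(a) and (c). For the auxiliary part, it follows from Lemma 1(a) and (b), together with $\|v\|_{(\lambda_B)}\le9\|v\|_2$ and $\lambda_B\le\sqrt\kappa\lambda_0$.

If $\eta_t\in\mathcal G$, then (S3) gives $\|\eta_{t+1}\|_2\le4c_0+1/4\le1$. All iterates thus lie in $\mathcal G$. With $v_t=\theta_j(\eta_t)-\omega$, Lemmas 2 and 3 give
$$\|v_{t+1}\|_2\le\tfrac12\|v_t\|_2+4\kappa(3\zeta+2\lambda_B\sqrt s).$$
Since $\|v_0\|_2\le2\kappa$ and $2^{-T}\le\lambda_B$, we conclude that $\|v_T\|_2\lesssim\zeta+\lambda_B\sqrt s$. ∎

*Proof of Theorem 1(ii).* This is the argument of Cai et al. (2011). The claim is trivial if $\lambda_{\mathcal A}>1$. Otherwise, Lemma 1(a) gives
$$x:=\|\widehat\Sigma^{\mathcal A}-\Sigma\|_{\max}\le\lambda_{\mathcal A}+\kappa\gamma.$$
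Since $\Omega$ is feasible, $\|\widehat\Sigma^{\mathcal A}\check\Theta^{\mathcal A}-I\|_{\max}\le\kappa x$. Hence $\|\Sigma\check\Theta^{\mathcal A}-I\|_{\max}\le2\kappa x$. Multiplying by $\Omega$ gives $\|\check\Theta^{\mathcal A}-\Omega\|_{\max}\le2\kappa^2x$. ∎

These proofs use only $e^\ell\ge d/\varepsilon$, and they apply equally to fold 1. For $B=\{0\}$, Lemma 2 applies with $\eta=\delta=0$, and the proof of (ii) applies with $\gamma=0$. Projection onto a closed convex set containing $\Omega$ does not increase the Frobenius error. For each loss, therefore, with probability at least $1-C\varepsilon$,
$$\|\Theta^{[0]}_{\mathcal A}-\Omega\|^2\lesssim\frac{\sigma\ell}{\nu_{\mathcal A}}+b^2,\qquad\|\Theta^{[0]}_{\{0\}}-\Omega\|^2\lesssim\frac{\sigma\ell}\nu.\tag{S4}$$

### S.3 Proof of Theorem 2

Put $b_B=\sqrt{C_0}\,b$ for $B\subseteq\mathcal A$, and $b_{\{0\}}=0$. For the column-wise and Frobenius losses, call such a group *calibrated* if every midpoint $\bar\Theta$ of two candidates satisfies
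$$\|Q(\widehat D^B\bar\Theta)-H^B\|\le3b_B+\|\bar\Theta-\Omega\|/(8\kappa),\tag{S5}$$
with $\widehat D^B$ computed on fold 2. The target is always calibrated, because the left side is zero. For the entrywise loss, we call all these groups calibrated.

A fixed $B\subseteq\mathcal A$ is calibrated with probability at least $1-2e^{-\ell}$. This is automatic if $\lambda_0>1$, by Lemma 3. Otherwise, condition on fold 1 and let $\mathcal V$ consist of the columns of all the matrices $\bar\Theta-\Omega$. Since $K\vee\ell\le\nu/C_0^2$,
$$|\mathcal V|\le d\,4^K\le\exp(3\nu/C_0^2).$$
Both matrices in $\widehat D^B$ are Gram matrices of size $\nu$, so Lemma 1(a) and (c) give (S2). Applying (S3) to each column gives (S5) in either norm.

In the next two lemmas, the candidates, the list and $\widehat D^B$ are held fixed. The probability is over an independent matrix $G$.

**Lemma 4.** *Let $B$ be calibrated, and let $\Theta\ne\Theta'$ be candidates. Put $\rho=\|\Theta'-\Theta\|$ and $\xi=\|\Theta-\Omega\|$. If $\rho\ge C_3(\xi+b_B)$, then*
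$$\mathbb P\{Z(\Theta,\Theta')\le0\}\le2\exp(-c_2w\nu_B\rho^2).$$

*Proof.* Write $S=\Sigma^B$. For the first two losses, (2) gives
$$\mathbb ER=SW/2+S(\Theta-\Omega)+H^B-Q(\widehat D^B\bar\Theta).$$
By Cauchy–Schwarz and (S5),
$$\mathbb EZ\ge\frac{\rho^2}{2\kappa}-\kappa\rho\xi-\rho\Big(3b_B+\frac{\rho/2+\xi}{8\kappa}\Big).$$

For the entrywise loss, use the identity
$$\tfrac12(\Theta S\Theta'+\Theta'S\Theta)-\bar\Theta=\tfrac12W+\tfrac12\{(\Theta S-I)\Theta'+\Theta'(S\Theta-I)\}.$$
The matrix $S\Theta-I=\Sigma(\Theta-\Omega)+D^B\Theta$ has max norm at most $\kappa\xi+\kappa^2b_B$. The candidates are symmetric with $\|\cdot\|_{1,\infty}\le\kappa$, so
$$\mathbb EZ\ge\rho^2/2-\rho\kappa(\kappa\xi+\kappa^2b_B).$$
In all three cases, $\mathbb EZ\ge\rho^2/(4\kappa)$ once $C_3$ is large.

Next, $Z-\mathbb EZ=\mathrm{tr}\{(G-S)A\}$, where $A$ is, respectively,
$$\bar\Theta_{(j)}W_{(j)}^\top,\qquad d^{-1}\bar\Theta W^\top,\qquad\tfrac12W_{ij}\big(\Theta'_{(j)}\Theta_{(i)}^\top+\Theta_{(j)}\Theta_{(i)}'^\top\big).$$
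Since $\rho\le2\kappa$, each satisfies $\|A\|_F\le\kappa^2\rho/\sqrt w$ and $\|A\|_{\rm op}\le2\kappa^3/w$. Apply (S1) with $x=\rho^2/(4\kappa)$. ∎

**Lemma 5.** *Let a calibrated group $B$ select $\Theta_{\hat\imath}$ from a list of candidates. For each position $i$, with probability at least $1-\varepsilon_B$,*
$$\|\Theta_{\hat\imath}-\Omega\|\le(C_3+1)\|\Theta_i-\Omega\|+C_3b_B+\tau_i.$$

*Proof.* If $\hat\imath\ne i$, one of these entries defeats the other. Hence
$$\|\Theta_{\hat\imath}-\Theta_i\|\le\pi_i\vee\pi_{\hat\imath}=\pi_i.$$
Suppose that $i'$ defeats $i$ from a distance greater than $\tau_i\vee C_3(\|\Theta_i-\Omega\|+b_B)$. By the definition of defeat and the antisymmetry of $Z$, this distance exceeds $\tau_{i\vee i'}$, and $Z(\Theta_i,\Theta_{i'})\le0$.

By Lemma 4, that event has probability at most $\varepsilon_B/(i\vee i')^2$ when $C_0$ is large. Finally,
$$\sum_{i'\ne i}(i\vee i')^{-2}\le\frac{i-1}{i^2}+\frac1i\le1.$$
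The union bound and the triangle inequality finish the proof. ∎

*The informative nominees are accurate.* Fix sets $B_t\subseteq\mathcal A$ with $|B_t|=\lceil a^{1-t/J}\rceil$ for $0\le t<J$, so that $B_0=\mathcal A$. Let $B_J$ range over the singletons of $\mathcal A$. There are at most $J+K$ such groups. With probability at least $1-C\varepsilon$, all are calibrated and (S4) holds. This event depends only on folds 1 and 2.

Every list consists of candidates from Step 1. The list in round $t$ is independent of fold $t+2$ of the informative domains. In this list, $\Theta^{[t-1]}_{B_{t-1}}$ has position $i\le K^{|B_{t-1}|}$, since $[K]$ has at most $K^g$ nonempty subsets of size at most $g$. For the selecting group $B_t$,
$$\tau_i^2\le\frac{2C_0^2|B_{t-1}|\log(K/\varepsilon)}{w|B_t|\nu_{\min}}\le\frac{4C_0^2a^{1/J}\log(K/\varepsilon)}{w\nu_{\min}}.$$
Apply Lemma 5 conditionally in each of the $J$ rounds, with a union bound over the singletons in the last round. With probability at least $1-C\varepsilon$, we have $\|Y_k-\Omega\|\le r_*$ for all $k\in\mathcal A$, where
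$$r_*^2=C\Big\{\frac{\sigma\ell}{\nu_{\mathcal A}}+b^2+\frac{a^{1/J}\log(K/\varepsilon)}{w\nu_{\min}}\Big\}.$$

*An accurate nominee appears early.* Let $g\le a$ and $k\in\mathcal A$. Then $r_g(k)\le2r_*$. Either $Y_k$ is retained, or $N_g(k)$ meets $N_g(k')$ for a retained $k'$ with $r_g(k')\le r_g(k)$. In the second case, $\|Y_{k'}-Y_k\|\le4r_*$. Thus $\mathcal L_g$ has an entry within $5r_*$ of $\Omega$.

Let $i$ be the least index with $g_i\le a$, or equivalently with $K/2^i<a$. If $a>K/2$, then $i=1$, and the accurate entry has position 1, where $\tau_1=0$. Otherwise $2^{i-1}\le K/a$. Since $|\mathcal L_{g_{i'}}|\le2^{i'}-1$ for every $i'$, the accurate entry has position at most $2^{i+1}\le4K/a$.

*The final selection.* The final list is independent of fold 3 of the target. Lemma 5, applied conditionally to the position just found, gives the first bound in (4). Applied to position 2, with (S4) and $b_{\{0\}}=0$, it gives
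$$\|\widehat\Omega-\Omega\|^2\lesssim\frac{\sigma\ell}\nu+\frac{\log(2/\varepsilon)}{w\nu}\lesssim\frac{\sigma\ell}\nu.$$
This last bound uses no assumption on the laws of the auxiliary domains. ∎

### S.4 Proof of Theorem 3

Take $\Psi^{(k)}=I$, so that domain $k$ supplies $\nu_k$ independent Gaussian vectors. All precision matrices below have spectrum in $[1/2,3/2]$. For two such matrices, the Kullback–Leibler divergence per vector is at most $C\|\Omega-\Omega'\|_F^2$.

We use two published results.

- *Birgé's lemma* (Massart, 2007, Corollary 2.18). If $L\ge2$ laws have pairwise divergences at most $\frac12\log L$, then every test among them errs with probability at least $1/(2e+1)>1/7$ under one of them.
- *Signings* (Marcus et al., 2015). Every $r$-regular bipartite graph with $r\ge2$ has a signing of its edges whose adjacency matrix has spectral norm at most $2\sqrt{r-1}$. The weaker bound $2\sqrt r$ also holds for $r=1$.

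By the reduction from estimation to testing, it suffices to treat each of the three summands in $\mathcal R$ separately, capped at $1\wedge(\sigma\log d/\nu)$. For each, we give a family that satisfies Birgé's condition and has squared separation at least of that order.

*Two packings.* For $1\le r\le s-1$, let $z=\lfloor d/(2r)\rfloor$, so that $\log z\asymp\log d$. An $r\times r$ array of $z\times z$ permutation matrices defines an $r$-regular bipartite graph on $2rz\le d$ vertices. Such an array is a word of length $r^2z$ over $[z]$.

There are at least $(z/e)^{r^2z}$ arrays. A Hamming ball of radius $r^2z/2$ contains at most $(2\sqrt z)^{r^2z}$ of them. Choose a maximal packing at this radius, sign each graph as above, and pad with zeros. This gives symmetric matrices $E_1,\dots,E_L$ with at most $r$ entries $\pm1$ per column, such that
$$\log L\gtrsim rd\log d,\qquad\|E_i\|_{\rm op}\le2\sqrt r,\qquad\|E_i-E_{i'}\|_F^2\asymp rd\quad(i\ne i').$$
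Call this the *regular packing*. The matrices $I+tE_i$ have squared separation $\gtrsim t^2r$ in the column-wise and Frobenius losses.

The *edge packing* consists of the adjacency matrices of $L\le d$ distinct single edges. The matrices $I+tE_i$ then have squared separation at least $t^2/w$ in each loss. For $t\le1/2$, they and their inverses have $\|\cdot\|_{1,\infty}\le2$.

Consider the regular packing, or the edge packing with $L=d$. If the hypothesis affects only $\mu$ observed vectors, Birgé's condition holds whenever $t^2\le c\log d/\mu$.

*(a) The pooled term.* Let the target and $a$ fixed auxiliary domains have precision $I+tE_i$, and let the other domains have precision $I$. Then $\mu\le2a\nu_1$. Take
$$t^2=c\Big(\frac{\log d}{a\nu_1}\wedge\frac1\sigma\Big).$$
Use the regular packing with $r=s-1$ for the first two losses, and the edge packing with $L=d$ for the third. The squared separation is $\gtrsim1\wedge\{\sigma\log d/(a\nu_1)\}$.

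*(b) The divergence term.* Assume $b>0$. Let all auxiliary precision matrices be $I$, and let the target have precision $I+tE_i$. Then $\mu=\nu$ and $\Delta^{(k)}=tE_i$.

For the first two losses, use the regular packing with
$$t=c\big(h\wedge\sqrt{\log d/\nu}\wedge1\big),\qquad r=(s-1)\wedge\lfloor h/(2t)\rfloor\wedge\lfloor c^2/t^2\rfloor.$$
For small $c$, we have $r\ge1$, $tr\le h/2$ and $2t\sqrt r\le c_0$, so Condition 2 holds. The squared separation is at least of order
$$t^2r\gtrsim st^2\wedge ht\wedge1\gtrsim\delta_h\wedge\frac{s\log d}{\nu}\wedge1.$$
For the entrywise loss, use the edge packing with $L=d$ and $t=c(\gamma\wedge\sqrt{\log d/\nu}\wedge1)$.

*(c) The selection term.* Suppose $L=\lfloor K/a\rfloor\ge2$, and use the edge packing of this size. Form $L$ disjoint blocks of $a$ auxiliary domains. Give block $i$ precision $I+tE_i$, and give any remaining domains precision $I$. Under hypothesis $i$, the target has precision $I+tE_i$, so block $i$ is informative with zero divergence.

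The auxiliary data have the same law under every hypothesis. The pairwise divergences are therefore at most $C\nu t^2$. Take $t^2=c\log L/\nu$, which is at most $c$ because $K\le\nu$. The squared separation is at least $c\log L/(w\nu)$.

This proves the first assertion. For the entrywise loss, the hypotheses within each construction have different graphs, each with one edge of magnitude $t$. The construction with the largest $t$ proves the assertion on graph recovery.

*(d) Arbitrary non-informative domains.* We use the two-point contamination argument of Chen et al. (2018). Take two single edges and $t^2=c/\nu_1$. Let $P_i$ be the law of one auxiliary sample with precision $I+tE_i$. By Pinsker's inequality, $v=\mathrm{TV}(P_1,P_2)\le1/20$ for small $c$. The same bound holds for the two target laws, since $n\le n_1$.

Write $P_i=(1-v)P+vP_i'$ with probability laws $P,P_1',P_2'$. Then
$$P_1+vP_2'=P_2+vP_1'.$$
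Under hypothesis $i$, give the target precision $I+tE_i$. Independently give each auxiliary domain the law $P_i$ with probability $1/(1+v)$, and the law $P'_{3-i}$ otherwise. The auxiliary data have the same mixture law under both hypotheses. Every test therefore errs with probability at least $19/40$ under one of them.

By Markov's inequality, more than $K/4$ domains are non-informative with probability at most $4v\le1/5$. If $a\le3K/4$, some member of $\mathcal P$ thus has testing error at least $11/40>1/7$. The squared separation is at least $c/(w\nu_1)$. ∎

## References

Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.* 42, 273–325.

Cai, T., Liu, W. and Luo, X. (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *J. Amer. Statist. Assoc.* 106, 594–607.

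Chakraborty, A. and Maity, S. (2026). The statistical cost of adaptation in multi-source transfer learning. arXiv:2605.09471.

Charikar, M., Steinhardt, J. and Valiant, G. (2017). Learning from untrusted data. *Proc. 49th ACM Symposium on Theory of Computing*, 47–60.

Chen, M., Gao, C. and Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. *Ann. Statist.* 46, 1932–1960.

He, S., Yin, J., Li, H. and Wang, X. (2014). Graphical model selection and estimation for high dimensional tensor data. *J. Multivariate Anal.* 128, 165–185.

Hsu, D. and Sabato, S. (2016). Loss minimization and parameter estimation with heavy tails. *J. Mach. Learn. Res.* 17(18), 1–40.

Li, S., Cai, T. T. and Li, H. (2022). Transfer learning for high-dimensional linear regression: prediction, estimation and minimax optimality. *J. R. Stat. Soc. B* 84, 149–173.

Li, S., Cai, T. T. and Li, H. (2023). Transfer learning in large-scale Gaussian graphical models with false discovery rate control. *J. Amer. Statist. Assoc.* 118, 2171–2183. arXiv:2010.11037.

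Liu, W. and Luo, X. (2015). Fast and adaptive sparse precision matrix estimation in high dimensions. *J. Multivariate Anal.* 135, 153–162.

Loh, P.-L. and Wainwright, M. J. (2012). High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. *Ann. Statist.* 40, 1637–1664.

Lyu, X., Sun, W. W., Wang, Z., Liu, H., Yang, J. and Cheng, G. (2020). Tensor graphical model: non-convex optimization and statistical inference. *IEEE Trans. Pattern Anal. Mach. Intell.* 42, 2024–2037.

Marcus, A. W., Spielman, D. A. and Srivastava, N. (2015). Interlacing families I: bipartite Ramanujan graphs of all degrees. *Ann. of Math.* 182, 307–325.

Massart, P. (2007). *Concentration Inequalities and Model Selection*. Lecture Notes in Mathematics 1896, Springer.

Ren, M., Zhen, Y. and Wang, J. (2022). Transfer learning for tensor Gaussian graphical models. arXiv:2211.09391. A later version appeared in *J. Mach. Learn. Res.* 25(396), 1–40, 2024.

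Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* 18, no. 82.

Yang, L., Zhu, G. and Ren, M. (2026). Beyond overall similarity: element-wise local transfer learning for high-dimensional Gaussian graphical models. arXiv:2612.40557.

Zhao, B., Ma, C. and Kolar, M. (2024). Trans-Glasso: a transfer learning approach to precision matrix estimation. arXiv:2411.15624.

Zhou, S. (2014). Gemini: graph estimation with matrix variate normal instances. *Ann. Statist.* 42, 532–562.
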